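# Optimal Private Federated Modeling for Spatial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods for spatial data are meant to protect individual records, but the accuracy they can reach under a formal privacy guarantee has not been determined. We determine it, up to logarithmic factors, for the microergodic parameter of a Matérn field of smoothness $\nu\ge d/2$, observed with noise at random locations. Each worker has its own sample size and its own privacy budget, which covers both locations and responses. The minimax risk is the smaller of two explicit quantities. One is attained by sharing low-rank summaries. The other is attained by ignoring the dependence between workers and sharing one number each. A single message per worker therefore suffices, and no asynchronous protocol achieves a better rate, however many rounds it uses. The lower bound rests on a new inequality for the information that an interactive transcript carries about the variance of a latent vector shared by all workers.

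## 1 Introduction

A spatial record reveals both a measurement and the place where it was taken. When either is sensitive, the holders of the records may be unable to pool them, although they all observe the same field and would benefit from a common model.

Shi et al. (2025) study this problem for Gaussian processes. They compare an independence model, which discards the dependence between workers, with a low-rank model, which carries it through a shared latent vector. They bound the Kullback–Leibler (KL) error of the second in terms of that of the first, and they give a linearly convergent asynchronous fitting algorithm. Privacy in their work means that only summaries are exchanged.

Three statistical questions remain. How accurately can the covariance be estimated if the summaries must be private in a formal sense? Which kind of summary should be sent? What can be gained by further rounds of communication?

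We answer these questions for the Matérn model on a fixed domain. Suppose that $J$ workers hold $n$ records each, that $N=nJ$, and that the transcript must be $\varepsilon$-differentially private. With $\alpha=1+2\nu/d$, the minimax squared error for the microergodic parameter is $1/m_*$ up to logarithmic factors, where $m_*=\max\{1,m_{\rm lr},m_{\rm ind}\}$ and

$$
m_{\rm lr}=\min\big\{N^{1/\alpha},\,(Jn^2\varepsilon^2)^{1/(\alpha+1)}\big\},\qquad
m_{\rm ind}=\min\big\{n\sqrt J,\ n^{3/2}\varepsilon\sqrt J,\ Jn^2\varepsilon^2\big\}^{1/\alpha}. \tag{1}
$$

The main difficulty is the lower bound. The usual arguments for distributed estimation add up the information of workers that are independent given the parameter. Here the workers are independent only given the field, and given the field their data say nothing more about its covariance. Interaction also allows the server to learn part of the field and aim later queries at the remainder.

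We make three contributions. First, we prove an information inequality for arbitrary interactive protocols on such dependent data (Proposition 2). Second, we obtain the minimax rate for unequal sample sizes and budgets (Theorem 4). The lower bound applies in particular to every differentially private version of the algorithms of Shi et al. Third, we show that one message per worker attains the optimal rate for whichever workers have reported so far (Corollary 5).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the algorithm, Section 5 the theory, and Section 6 a comparison of the two summaries. Section 7 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Covariance Estimation for Spatial Data

On a bounded domain of dimension $d\le3$, the variance and range of a Matérn field cannot be estimated consistently. One combination of them, the microergodic parameter, can be (Zhang, 2004), and it governs the asymptotic prediction error (Stein, 1999). With measurement noise and pooled data, its squared estimation error has order $N^{-1/\alpha}$. This was shown in special settings by Chen et al. (2000) and Tang et al. (2021). Castruccio (2026) gives a general efficiency theory and reviews concurrent minimax results. Our estimators are private versions of quadratic variations, which Li et al. (2022) also use in the presence of noise. None of these works imposes privacy.

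### 2.2 Private and Interactive Federated Learning

The closest results are those of Cai, Chakraborty and Vuursteen for a deterministic signal. The quantity $m_{\rm lr}$ is the effective dimension in their theory of federated regression (2024a). Their work on testing in white noise (2024b) has analogues of both of our summaries and a similar sequence of regimes. Its lower bounds concern one-shot protocols and a null hypothesis under which the workers are independent. Interaction cannot be dismissed in advance, since it improves the rate for locally private estimation of quadratic functionals (Butucea et al., 2023). Private estimation from dependent Gaussian data has been studied for long time series with one observation per user (Butucea et al., 2025; Issartel and Roueff, 2026; arXiv:2612.16890).

Barnes et al. (2019) and Acharya et al. (2020) prove interactive lower bounds for independent workers. Hadar et al. (2019) treat a correlation shared by two parties. Our proof borrows three further ideas:

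- As in the Gap-Hamming lower bound of Chakrabarti and Regev (2012), we show that a quadratic statistic stays spread out given the transcript.
- We regularize a posterior by an auxiliary Gaussian observation (Eldan, 2020; El Alaoui and Montanari, 2022).
- We convert privacy into an information bound by the score attack (Cai et al., 2023, 2024a).

## 3 Private Federated Spatial Modeling

Let $w$ be a centered stationary Gaussian field on $\mathbb R^d$ with covariance

$$
c(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}f(\omega)\,d\omega,\qquad f(\omega)=\kappa\,(a^2+|\omega|^2)^{-\mu},\qquad \mu=\nu+d/2 .
$$

The microergodic parameter $\kappa$ is a known multiple of $\sigma^2a^{2\nu}$, where $\sigma^2$ is the variance and $1/a$ the range. Worker $j\in\{1,\dots,J\}$ holds $n_j$ records $(s_i,z_i)$ with

$$
z_i=w(s_i)+\tau\xi_i .
$$

The locations $s_i$ are uniform on $[0,1]^d$ and the $\xi_i$ are standard normal. All of these are independent of each other and of $w$. The data are thus partitioned at random, which is the default partition in the experiments of Shi et al. We omit their regression term. Let $N\ge3$ be an upper bound on $\sum_jn_j$, and put $\ell=\log N$.

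A *protocol* produces a transcript $\Pi=(\Pi_0,\dots,\Pi_T)$, where $\Pi_0$ is public randomness and $T$ is any finite number. At step $t$, the past $\Pi_{0:t-1}$ determines a worker $j_t$. That worker draws $\Pi_t$ from a kernel depending on the past and on its own data. Messages take values in standard Borel spaces and have no length limit. Private random seeds are covered by passing to conditional laws.

The protocol is *private* (Dwork et al., 2006) if

$$
\mathbb P(\Pi\in A\mid\mathcal D)\le e^{\varepsilon_j}\,\mathbb P(\Pi\in A\mid\mathcal D')+\delta_j
$$

for every $j$, every measurable $A$, and all datasets $\mathcal D,\mathcal D'$ that differ in one record of worker $j$. For a parameter set $\mathcal P$, the minimax risk is

$$
\mathcal R=\inf_{\Pi\text{ private}}\ \inf_{\hat\kappa}\ \sup_{(\kappa,a,\tau)\in\mathcal P}\mathbb E\{\hat\kappa(\Pi)-\kappa\}^2 .
$$

**Remark (Asynchrony).** A stale update is a message that uses only an old part of the transcript. Data-dependent arrival times can be represented by polling workers, who may answer "not ready". Anything computed by the server is a function of the transcript. Buffering, gradient correction and adaptive aggregation are therefore all included.

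We write $\wedge$ for the minimum and $[x]_B$ for coordinatewise clipping to $[-B,B]$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $d$, $\nu$, $\mathcal P$ and the function $\psi$ fixed below.

## 4 A Single-Message Federated Algorithm

For a resolution $k>0$, define

$$
\beta_j(k)=n_jk^{-\alpha},\qquad p_j(k)=n_j\wedge\frac{n_j^2\varepsilon_j^2}{k},\qquad q_j(k)=\{\beta_j(k)\wedge\beta_j(k)^2\}\,(1\wedge n_j\varepsilon_j^2).
$$

Here $\beta_j(k)$ is the signal-to-noise ratio of worker $j$ for features of volume $1/k$. Set

$$
\Lambda_{\rm lr}(k)=k^{-\alpha}\sum_jp_j(k),\qquad \Lambda_{\rm ind}(k)=\sum_jq_j(k). \tag{2}
$$

Both $k^\alpha\Lambda_{\rm lr}(k)$ and $k^\alpha\Lambda_{\rm ind}(k)$ are nonincreasing and at most $N$. Let $m_{\rm lr}$ and $m_{\rm ind}$ be the solutions of $\Lambda_{\rm lr}=1$ and $\Lambda_{\rm ind}=1$, and put

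$$
m_*=\max\{1,m_{\rm lr},m_{\rm ind}\}\le N^{1/\alpha}.
$$

For equal workers these definitions give (1).

Fix a nonzero smooth radial function $\psi$ with compact support in $\{|x|<1/2\}$, such that $|\psi|\le1$ and $|\hat\psi(\omega)|\lesssim|\omega|^{\mu+1}$. A normalized high power of the Laplacian applied to a radial bump has these properties.

Divide $[0,1]^d$ into $K=h^{-d}\ge2$ cubes with centers $x_l$. Let $\psi_l(s)=\psi((s-x_l)/h)$ and $\boldsymbol\psi=(\psi_1,\dots,\psi_K)^\top$, and define

$$
v_h=h^{2\nu}(2\pi)^{-d}\int|\omega|^{-2\mu}\hat\psi(\omega)^2\,d\omega\asymp K^{1-\alpha}.
$$

A worker with $n_j\ge2$ forms two disjoint batches of $n_j'=\lfloor n_j/2\rfloor$ records. A worker with one record forms one batch, with $n_j'=1$. For a batch $I$, let

$$
y(I)=\sum_{i\in I}\boldsymbol\psi(s_i)[z_i]_B,\qquad B=C_0\sqrt\ell,
$$

where $C_0$ is a large constant. In the rest of this section $\beta_j,p_j,q_j$ are evaluated at $K$, and $\mathrm{Lap}$ denotes fresh noise with independent standard Laplace coordinates.

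**Low-Rank Summary.** For each of its batches, worker $j$ sends

$$
\tilde\theta_I=\frac K{n_j'}\Big\{y(I)+\frac{2B}{\varepsilon_j}\mathrm{Lap}\Big\}\in\mathbb R^K .
$$

The server divides the batches into two groups. Two batches from the same worker go to different groups. Workers with one record are assigned alternately, in decreasing order of $p_j$. With $\bar\theta^1,\bar\theta^2$ the $p_j$-weighted group averages, the estimate is $\bar\theta^1\cdot\bar\theta^2/(Kv_h)$.

**Independent Summary.** Each worker with $n_j\ge K$, whose batches are $I^1$ and $I^2$, sends the number

$$
\tilde\kappa_j=\frac{K}{n_j'^2\,v_h}\Big\{[y(I^1)]_{B_j}\cdot[y(I^2)]_{B_j}+\frac{2BB_j}{\varepsilon_j}\mathrm{Lap}\Big\},\qquad B_j=C_0\ell^{3/2}\sqrt{\frac{n_j(1+\beta_j)}K}.
$$

The estimate is the $q_j$-weighted average of these numbers. It involves no product of data from different workers.

> **Algorithm 1.** If $\Lambda_{\rm lr}(K)\ge1/2$, use the low-rank summary. Otherwise use the independent summary. Project the estimate onto the range of $\kappa$ in $\mathcal P$.

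## 5 Theoretical Analysis

**Assumption 1 (Model).** The dimension satisfies $d\le3$, the smoothness $\nu\ge d/2$ is known, and $\mathcal P$ is a product of compact subintervals of $(0,\infty)$. The interval for $\kappa$ has positive length.

**Assumption 2 (Privacy budgets).** For every $j$, $N^{-1}\le\varepsilon_j\le1$ and $0\le\delta_j\le\varepsilon_j^3/N$.

**Remark.** The smoothness condition is equivalent to $\alpha\ge2$. No balance between workers and no bound on staleness is required. The upper bound holds with $\delta_j=0$ and with $a,\tau$ unknown. The lower bound holds even if $a,\tau$ are known.

We begin with the accuracy of the algorithm.

**Proposition 1.** *Suppose that Assumption 1 holds, $0<\varepsilon_j\le1$, and $2\le K\le m_*$. Then Algorithm 1 is private with $\delta_j=0$, and its squared error risk is at most $C\ell^4/K$, uniformly on $\mathcal P$.*

The next result is the main step toward the converse. It concerns workers who observe one latent Gaussian vector, and it does not involve privacy. We write $\mathsf I$ for mutual information.

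**Proposition 2.** *Let $\theta\sim\mathcal N(0,I_K)$. Given $\theta$, let $X_j\sim\mathcal N(\sqrt{\rho_j}\,\theta,2I_K)$ be independent, with $\rho_j>0$. Let $\Pi$ be the transcript of any protocol in which worker $j$ holds $X_j$. Suppose that $\mathsf I(X_j;\Pi\mid\theta=x)\le b_j$ for all $x$, where $b_j>0$. Put*

$$
S=\frac{|\theta|^2-K}2,\qquad \Theta=\sum_j\rho_jb_j+K\sum_j(\rho_j\wedge\rho_j^2)(1\wedge b_j),\qquad \ell_0=\log\big(8K+\max_jb_j^{-1}\big).
$$

*Then, for a universal constant $C$,*

$$
\mathbb E\big(\mathbb E[S\mid\Pi]\big)^2\le C\ell_0\sqrt{K\Theta}.
$$

The left side is the Fisher information of $\Pi$ about the variance of the coordinates of $\theta$. Observing $\theta$ itself would give $K/2$. The transcript can approach that value only if one of the two terms of $\Theta$ is about $K$ or larger. The first term bounds what the transcript reveals about $\theta$. The second measures what the workers can report about the norms $|X_j|$. These are the two strategies of Section 4, and the proposition shows that interaction provides no third one.

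To apply this to the field, we measure information one scale at a time. For a bounded symmetric kernel $G$, let $\mathbf G=(G(s_i,s_{i'}))_{i,i'}$. Let $\boldsymbol\Sigma$ be the covariance matrix of all responses $\mathbf z$ given the locations. The score in direction $G$ and the associated seminorm are

$$
\mathcal S(G)=\tfrac12\big\{\mathbf z^\top\boldsymbol\Sigma^{-1}\mathbf G\boldsymbol\Sigma^{-1}\mathbf z-\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf G)\big\},\qquad \|G\|_\Pi^2=\mathbb E\big(\mathbb E[\mathcal S(G)\mid\Pi]\big)^2 .
$$

The Fisher information of $\Pi$ about $\kappa$ is $\|c\|_\Pi^2/\kappa^2$. For $0<h\le1$ and $u\in[0,1)^d$, define

$$
G_{h,u}(x,y)=h^{2\nu}\sum_{l\in\mathbb Z^d}\psi(x/h-l-u)\,\psi(y/h-l-u).
$$

**Lemma 3.** *Under Assumptions 1 and 2, let $k=h^{-d}\in[1,N^{2/3}]$. Every private protocol satisfies*

$$
\|G_{h,u}\|_\Pi^2\lesssim1+\ell^{3/2}\,k\,\{\Lambda_{\rm lr}(k)+\Lambda_{\rm ind}(k)\}^{1/2}.
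$$

Combining the scales gives the main result.

**Theorem 4.** *Under Assumptions 1 and 2,*

$$
\frac{1}{C\,m_*(\log N)^{7/2}}\ \le\ \mathcal R\ \le\ \frac{C(\log N)^4}{m_*}.
$$

*The lower bound holds over all private protocols. The upper bound is attained with at most one message per worker.*

The best resolution depends on who participates. The following corollary removes the need to know this in advance. Let $m_*(\mathcal A)$ be defined by restricting the sums in (2) to a nonempty set $\mathcal A$ of workers.

**Corollary 5.** *Under Assumptions 1 and 2, each worker can send one private message, computed without knowledge of the other workers apart from the bound $N$, with the following property. For every fixed nonempty set $\mathcal A$, the messages from $\mathcal A$ give an estimator with risk at most $C\ell^5/m_*(\mathcal A)$.*

By Theorem 4, this matches, up to logarithms, the best interactive protocol designed for $\mathcal A$. If arrival times are independent of the data and the privacy noise, the server therefore has a rate-optimal estimate at every deadline. No message becomes stale, because none depends on a current parameter value.

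## 6 Comparison Between Low-Rank and Independent Summaries

We now read (1) for equal workers. All statements hold up to logarithmic factors.

With one trusted curator, $J=1$, the risk is $\min\{N,N^2\varepsilon^2\}^{-1/\alpha}$. Privacy is then free down to $\varepsilon=N^{-1/2}$. With one record per worker, the risk is $1\wedge(N\varepsilon^2)^{-1/(\alpha+1)}$, which is polynomially worse even for constant $\varepsilon$. If $J$ grows like a power of $N$, the pooled nonprivate rate $N^{-1/\alpha}$ is attainable exactly when

$$
J\lesssim\varepsilon^2N^{2\nu/(2\nu+d)} .
$$

For $\varepsilon\ge n^{-1/2}$, the choice of summary has a simple threshold:

$$
m_{\rm lr}\ge m_{\rm ind}\quad\Longleftrightarrow\quad\varepsilon^2\ge(Jn^2)^{-\nu/(2\nu+d)} .
$$

Above the threshold, sharing a low-rank representation is optimal among all protocols, in line with the preference of Shi et al. Below it, the dependence between workers can be ignored without any loss in rate.

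Table 1 gives an example in which all five regimes occur.

| Range of $x$ | $\log m_*/\log N$ | Summary attaining the rate |
|---|---|---|
| $[0,\,1/8]$ | $1/2$ | low-rank |
| $[1/8,\,7/32]$ | $7/12-2x/3$ | low-rank |
| $[7/32,\,3/8]$ | $7/16$ | independent |
| $[3/8,\,1/2]$ | $5/8-x/2$ | independent |
| $[1/2,\,7/8]$ | $7/8-x$ | independent |

*Table 1: Exponents for $d=2$, $\nu=1$, $J=N^{1/4}$ and $\varepsilon=N^{-x}$.*

## 7 Conclusion

We have determined the minimax rate for private federated estimation of the Matérn microergodic parameter. The low-rank and independence approaches each attain it in part of the parameter range, and together they cover the whole range. Further rounds of communication can improve the risk by at most logarithmic factors.

Several questions remain. First, the case $\nu<d/2$, which includes the exponential covariance in the plane, is not covered. Our reduction to Proposition 2 loses too much there for sparsely sampled workers. Second, we have not determined the exact logarithmic factors. Third, an area-based partition gives each worker denser local data and defines a different minimax problem.

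## Appendix A

Lemmas 6–8 and the cited facts (F1)–(F4) are stated in Section A.5.

### A.1 Proof of Proposition 1

**Privacy.** The $\psi_l$ have disjoint supports. Replacing one record therefore changes at most one batch sum, by at most $2B$ in $\ell_1$ norm. It changes the clipped inner product by at most $2BB_j$. Both messages are thus instances of the Laplace mechanism.

**The latent quadratic variation.** Let $\theta=K\int\boldsymbol\psi(s)w(s)\,ds$. Indexing the cubes by lattice points, we have

$$
\operatorname{Cov}(\theta_l,\theta_{l'})=\kappa h^{2\nu}(2\pi)^{-d}\int(a^2h^2+|\omega|^2)^{-\mu}\hat\psi(\omega)^2e^{i\omega\cdot(l-l')}\,d\omega .
$$

The $2\pi$-periodization of $|\omega|^{-2\mu}\hat\psi(\omega)^2$ is bounded, so $\|\operatorname{Cov}(\theta)\|\lesssim v_h$. Moreover,

$$
0\le|\omega|^{-2\mu}-(a^2h^2+|\omega|^2)^{-\mu}\lesssim h^2|\omega|^{-2\mu-2},
$$

so $\operatorname{Var}\theta_l=\kappa v_h\{1+O(h^2)\}$. Since $\operatorname{Var}|\theta|^2=2\|\operatorname{Cov}\theta\|_F^2$ and $d\le3$,

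$$
\mathbb E\{|\theta|^2/(Kv_h)-\kappa\}^2\lesssim K^{-1}+h^4\lesssim K^{-1}. \tag{A1}
$$

**Clipping.** Let $\Omega=\tau^2+\sup_{[0,1]^d}w^2$. By Gaussian concentration, each moment of $\Omega$ is bounded uniformly on $\mathcal P$. With probability $1-O(N^{-1})$ we also have $\Omega\lesssim\ell$, $\max_i|z_i|\lesssim\sqrt\ell$ and $\max_l|\theta_l|\lesssim\sqrt{\ell v_h}$.

Given a field with $\Omega\lesssim\ell$, the $p$th absolute moment of $\psi_l(s_i)z_i$ is at most $K^{-1}p!\,(C\sqrt\ell)^p$. For a batch of a worker with $n_j\ge K$, Bernstein's inequality gives

$$
\Big|\sum_{i\in I}\psi_l(s_i)z_i-\frac{n_j'\theta_l}K\Big|\lesssim\ell^{3/2}\sqrt{n_j/K}
$$

with probability at least $1-N^{-2}$. There are at most $2N$ such pairs $(I,l)$. For large $C_0$, no clipping therefore occurs outside an event of probability $O(N^{-1})$. The projected estimator is bounded and $K\le N$, so it suffices to analyze the estimators without clipping.

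**Variance.** Given $w$, the unclipped vectors $Ky(I)/n_j'$ are independent, with mean $\theta$ and covariance at most $C\Omega(K/n_j)I_K$. If $U,U'$ are independent with mean $\theta$ and covariances at most $\varsigma I_K$, then

$$
\mathbb E(U\cdot U')=|\theta|^2,\qquad\operatorname{Var}(U\cdot U')\le2\varsigma|\theta|^2+K\varsigma^2 . \tag{A2}
$$

Suppose first that $\Lambda_{\rm lr}(K)\ge1/2$, so that $\sum_jp_j\ge K^\alpha/2\ge2$. A worker with one record has $p_j\le1$. Each group therefore has total weight at least $\sum_jp_j/4$. The conditional covariance of $\tilde\theta_I$ is at most $C(\Omega+\ell)(K/p_j)I_K$. Hence (A2) applies to the group averages with $\varsigma\lesssim(\Omega+\ell)v_h$. Together with (A1), this gives risk $O(\ell^2/K)$.

Suppose next that $\Lambda_{\rm lr}(K)<1/2$. Since $2\le K\le m_*$, we have $\Lambda_{\rm ind}(K)\ge1$. If $n_j<K$, then

$$
q_j\le n_j^3\varepsilon_j^2K^{-2\alpha}\le K^{2-2\alpha}p_j\le K^{-\alpha}p_j .
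$$

It follows that $\sum_{j:n_j\ge K}q_j\ge1/2$. Given $w$, the $\tilde\kappa_j$ are independent with mean $|\theta|^2/(Kv_h)$. By (A2) and the definition of $B_j$,

$$
\mathbb E\operatorname{Var}(\tilde\kappa_j\mid w)\lesssim\frac1K\Big\{\frac1{\beta_j}+\frac1{\beta_j^2}+\frac{\ell^4(1+\beta_j)}{n_j\varepsilon_j^2\beta_j^2}\Big\}\lesssim\frac{\ell^4}{Kq_j}.
$$

Weighting by $q_j$ and using (A1) gives risk $O(\ell^4/K)$. ∎

### A.2 Proof of Proposition 2

Since $\mathbb ES^2=K/2$, we may assume that $\ell_0^2\Theta\le K$. Let $\mathcal J=\{j:\rho_j\le1\}$. Because $\Theta<K$, every $j\notin\mathcal J$ has $b_j<1$. Consequently

$$
\sum_{j\notin\mathcal J}\rho_jb_j\le\Theta/K,\qquad\sum_{j\in\mathcal J}\rho_j^2(1\wedge b_j)\le\Theta/K. \tag{A3}
$$

**Step 1: The likelihood of the transcript.** Write

$$
W_j=\sqrt{\rho_j}\,\theta+\zeta_j,\qquad X_j=W_j+\zeta_j',
$$

with independent standard normal vectors $\zeta_j,\zeta_j'$. Let $\mathcal F_t=\sigma(\theta,W_1,\dots,W_J,\Pi_{0:t})$.

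As a reference measure, run the protocol on independent $\mathcal N(0,I_K)$ inputs. By induction on $t$, these inputs remain independent given $\Pi_{0:t}$. Denote their conditional laws by $P_{j,t}$. Only the law with index $j_t$ changes at step $t$. Define

$$
L_{j,t}(y)=\int e^{y\cdot x-|y|^2/2}P_{j,t}(dx),\qquad g_j(\theta)=\mathbb E_{\zeta\sim\mathcal N(0,I)}L_{j,T}(\sqrt{\rho_j}\,\theta+\zeta).
$$

Almost surely, $P_{j,t}$ integrates $e^{\gamma|x|^2}$ for every $\gamma<1/2$. These functions are therefore positive and smooth, and may be differentiated under the integral sign.

Relative to the reference measure, $\Pi_{0:t}$ has density $\prod_jL_{j,t}(W_j)$ given $(\theta,W_1,\dots,W_J)$, and $\Pi$ has density $\prod_jg_j(\theta)$ given $\theta$. Bayes' formula has two consequences:

- The pairs $(W_j,X_j)$ are independent given $(\theta,\Pi)$.
- Given $\mathcal F_t$, the law of $X_j$ is proportional to $e^{W_j\cdot x}P_{j,t}(dx)$.

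In particular,

$$
C_{j,t}:=\operatorname{Cov}(X_j\mid\mathcal F_t)=I+\nabla^2\log L_{j,t}(W_j).
$$

Let $U_j=\nabla\log g_j(\theta)=\sqrt{\rho_j}\,\mathbb E[\zeta_j\mid\theta,\Pi]$. For $i\ne j$, conditional independence gives $\mathbb E(U_i\cdot U_j)=\sqrt{\rho_i\rho_j}\,\mathbb E(\zeta_i\cdot\zeta_j)=0$. The second inequality of (F1) and data processing give $\mathbb E|U_j|^2\le2\rho_jb_j$. The first inequality of (F1) then yields

$$
\mathsf I(\theta;\Pi)\le\tfrac12\,\mathbb E\Big|\sum_jU_j\Big|^2\le\Theta. \tag{A4}
$$

**Step 2: An auxiliary observation.** For a number $\eta>0$ to be chosen, let $Y=\sqrt\eta\,\theta+Z$, where $Z$ is standard normal and independent of everything else. Put

$$
\hat\theta=\mathbb E[\theta\mid Y,\Pi],\qquad V=\theta-\hat\theta,\qquad U=\sum_{j\notin\mathcal J}U_j,\qquad H=-\sum_{j\in\mathcal J}\nabla^2\log g_j(\theta).
$$

The variables $Y$ and $\Pi$ are independent given $\theta$. By (F1) and (A4),

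$$
0\le K-\mathbb E|V|^2=\mathbb E|\hat\theta|^2\le2\,\mathsf I(\theta;Y,\Pi)\le K\eta+2\Theta. \tag{A5}
$$

Jensen's inequality gives $\mathbb E\exp\{|V|^2/(16K)\}\le2$. It also gives, with (A3),

$$
(\mathbb E|U|^4)^{1/2}\lesssim K\sum_{j\notin\mathcal J}\rho_j\le e^{\ell_0}\Theta .
$$

By Step 1 and (A3), $\mathbb E|U|^2\le2\Theta/K$. For a large universal $C_1$, we have $\mathbb E[|V|^4;\,|V|^2>C_1K\ell_0]\le e^{-2\ell_0}$. Splitting on this event and using the Cauchy–Schwarz inequality, we obtain

$$
\mathbb E(V\cdot U)^2\lesssim\ell_0\Theta. \tag{A6}
$$

Let $\eta_0=(\ell_0\Theta/K)^{1/2}$. Steps 3 and 4 show that, for some $\eta\in[\eta_0,2\eta_0]$,

$$
\mathbb E\,V^\top HV\le C\ell_0\sqrt{K\Theta}. \tag{A7}
$$

**Step 3: Decomposition of the Hessian.** Differentiating the definition of $g_j$ gives

$$
\nabla^2\log g_j=\rho_j\,\mathbb E[C_{j,T}-I\mid\theta,\Pi]+\rho_j\operatorname{Cov}\{\nabla\log L_{j,T}(W_j)\mid\theta,\Pi\}.
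$$

The last term is positive semidefinite. For $x\ge0$,

$$
4\Big(\frac1{1+x}-\frac12\Big)=1-x+\frac{(1-x)^2}{1+x}\ge1-x. \tag{A8}
$$

By the law of total covariance, $C_{j,t}$ is a matrix supermartingale. Lemma 6 applies and gives $(I+C_{j,T})^{-1}-I/2=A_j+M_j$ with $A_j\succeq0$. When worker $j$ speaks, the law of its message given $\mathcal F_{t-1}$ depends only on $(W_j,\Pi_{0:t-1})$. Hence $A_j$ is a function of $(W_j,\Pi)$.

Since $V$ is a function of $(\theta,Z,\Pi)$,

$$
\mathbb E\,V^\top HV\le4\sum_{j\in\mathcal J}\rho_j\,\mathbb E\,V^\top A_jV+4\,\mathbb E\,V^\top\Big(\sum_{j\in\mathcal J}\rho_jM_j\Big)V. \tag{A9}
$$

Let $u_j=\mathbb E[\zeta_j'\mid\mathcal F_T]$, so that $\mathbb E\operatorname{tr}(I-C_{j,T})=\mathbb E|u_j|^2$. We use $\mathbb EM_j=0$, the identity (A8), the bound $(1-x)^2/(1+x)\le2(x-1-\log x)$, and (F1). They give

$$
\mathbb E\operatorname{tr}A_j\le\tfrac12\,\mathbb E\big\{|u_j|^2+\operatorname{tr}(C_{j,T}-I-\log C_{j,T})\big\}\le\mathsf I(X_j;\Pi\mid\theta,W_j)\le b_j. \tag{A10}
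$$

The last inequality holds because $W_j$ and $\Pi$ are independent given $(\theta,X_j)$.

Apply Lemma 6(ii) to the workers with $b_j<1$ and Lemma 6(iii) to the others. By (A3) and (A10),

$$
\mathbb E\,\lambda_{\max}\Big(\sum_{j\in\mathcal J}\rho_jM_j\Big)_+^2\lesssim\ell_0^2\,\Theta/K .
$$

Since $\mathbb E|V|^4\lesssim K^2$, the last term of (A9) is at most $C\ell_0\sqrt{K\Theta}$.

**Step 4: The terms $A_j$.** We show that a single worker knows too little about $V$ to align $A_j$ with it. Let

$$
\Delta_j=\mathbb E[\theta\mid W_j,Y,\Pi]-\hat\theta .
$$

Given $(W_j,Y,\Pi)$, the vector $V-\Delta_j$ is centered and $A_j,\Delta_j$ are fixed. The conditional mean minimizes the quadratic loss with weight $A_j$, so it does at least as well as the estimator $Y/\sqrt\eta$. That estimator has error $Z/\sqrt\eta$, which is independent of $A_j$. Therefore

$$
\mathbb E\,V^\top A_jV\le b_j/\eta+\mathbb E\big[\|A_j\|\,|\Delta_j|^2\big]. \tag{A11}
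$$

Let $\iota_j=\log\{p(\theta\mid W_j,\Pi)/p(\theta\mid\Pi)\}$. Apply (F2), conditionally on $(W_j,\Pi)$, to the two laws in this ratio. This gives

$$
\int_0^\infty\mathbb E\big[\|A_j\|\,|\Delta_j|^2\big]\,d\eta=2\,\mathbb E\big[\|A_j\|\,\iota_j\big].
$$

By (A10) and Lemma 6(i), $\mathbb E\|A_j\|\lesssim b_j\wedge\ell_0$ and $\mathbb E\|A_j\|^2\lesssim\ell_0^2$. By Lemma 7,

$$
\mathbb E(\iota_j-K\rho_j-6\ell_0)_+^2\lesssim e^{-2\ell_0}\le b_j^2 .
$$

It follows that

$$
\mathbb E\big[\|A_j\|\iota_j\big]\lesssim(K\rho_j+\ell_0)(b_j\wedge\ell_0)+\ell_0b_j\lesssim\ell_0\{b_j+K\rho_j(1\wedge b_j)\}.
$$

Multiplying by $\rho_j$ and summing over $\mathcal J$ gives $O(\ell_0\Theta)$. Averaging (A11) over $[\eta_0,2\eta_0]$ now produces an $\eta$ in that interval with

$$
\sum_{j\in\mathcal J}\rho_j\,\mathbb E\,V^\top A_jV\lesssim\ell_0\Theta/\eta_0=\sqrt{\ell_0K\Theta}.
$$

This proves (A7).

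**Step 5: The posterior variance of $S$.** Let $\mathcal G=\sigma(Y,\Pi)$. Given $\mathcal G$, the density of $\theta$ is

$$
Q(\theta)\propto\exp\{-(1+\eta)|\theta|^2/2+\sqrt\eta\,Y\cdot\theta\}\prod_jg_j(\theta).
$$

Define $D=-K-V\cdot(\nabla\log Q-U)$. Then $D-V\cdot U=-\operatorname{div}(VQ)/Q$, and integration by parts in $\theta$ gives

$$
\mathbb E[\varphi D]=\mathbb E[V\cdot\nabla\varphi]+\mathbb E[\varphi\,V\cdot U]. \tag{A12}
$$

We use this with $\varphi=1$, $\varphi=D$ and $\varphi=\bar S:=S-\mathbb E[S\mid\mathcal G]$. The first two derivatives of $\log g_j$ are conditional moments of Gaussian variables, so they have moments of all orders. Thus $\varphi VQ$ and its divergence are integrable, which justifies (A12).

Direct differentiation gives $V\cdot\nabla D=D+K+(1+\eta)|V|^2+V^\top HV$. Hence

$$
\mathbb ED^2=K+(1+\eta)\mathbb E|V|^2+\mathbb E\,V^\top HV+\mathbb E[(D+1)\,V\cdot U].
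$$

By (A6), (A7) and $\ell_0^2\Theta\le K$, this first implies $\mathbb ED^2\lesssim K$. Substituting that bound back gives

$$
\mathbb ED^2\le2K+C\ell_0\sqrt{K\Theta}.
$$

Next, $\mathbb E(V\cdot\theta)=\mathbb E|V|^2$. By (A5), (A6) and (A12),

$$
\mathbb E[\bar SD]=\mathbb E|V|^2+\mathbb E[\bar S\,V\cdot U]\ge K-C\ell_0\sqrt{K\Theta}.
$$

Since $\bar S^2\ge\bar SD-D^2/4$, we obtain $\mathbb E\bar S^2\ge K/2-C\ell_0\sqrt{K\Theta}$. Finally,

$$
\mathbb E(\mathbb E[S\mid\Pi])^2\le\mathbb E(\mathbb E[S\mid\mathcal G])^2=K/2-\mathbb E\bar S^2\le C\ell_0\sqrt{K\Theta}.\qquad∎
$$

### A.3 Proof of Lemma 3

**Step 1: Isolating one scale.** Call the cubes $h(l+u+[-\frac12,\frac12)^d)$ that meet $[0,1]^d$ *cells*. There are $K\le3^dk$ of them. Write $\psi_l$ for the corresponding translates in $G_{h,u}$, and $\boldsymbol\psi$ for their vector.

Disjointness of the supports gives $\|\sum_l\theta_l\psi_l\|_{H^p}^2\lesssim h^{d-2p}|\theta|^2$ for integers $p\ge0$. By interpolation, the same holds for $p=\mu$, where $d-2\mu=-2\nu$. The reproducing kernel Hilbert space $\mathcal H$ of $c$ is $H^\mu(\mathbb R^d)$, with norms equivalent uniformly on $\mathcal P$.

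Take $v=c_1h^{2\nu}$ with a small constant $c_1>0$. Then $\theta\mapsto\sqrt v\,\theta\cdot\boldsymbol\psi$ is a contraction into $\mathcal H$, so $c-c_1G_{h,u}$ is a covariance on $[0,1]^d$. We may therefore write

$$
w=w_0+\sqrt v\,\theta\cdot\boldsymbol\psi,\qquad\theta\sim\mathcal N(0,I_K),
$$

with $w_0$ an independent Gaussian field. Changing the variance of $\theta$ moves the covariance in direction $c_1G_{h,u}$. Thus $\mathcal S(c_1G_{h,u})$ is the conditional expectation of $S=(|\theta|^2-K)/2$ given the data.

Let $r_j=\lceil e^2n_j/k+3\ell\rceil$. Let $\mathcal E$ be the event that, for every $j$, no cell contains more than $r_j$ locations of worker $j$. The binomial tail bound gives $\mathbb P(\mathcal E^c)\le JKN^{-3}$, so $K\,\mathbb P(\mathcal E^c)\lesssim1$. This event is independent of $(\theta,w_0)$. Revealing $w_0$ and $\mathbf 1_{\mathcal E}$ gives

$$
c_1^2\|G_{h,u}\|_\Pi^2\le C+\mathbb E\big[(\mathbb E[S\mid\Pi,w_0,\mathcal E])^2\,\big|\,\mathcal E\big]. \tag{A13}
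$$

From now on, fix $w_0$ and condition on $\mathcal E$. The location sets of different workers remain independent.

**Step 2: Simulation from Gaussian inputs.** Give worker $j$ the input $X_j$ of Proposition 2, with $\rho_j=4vr_j/\tau^2$. The worker draws its locations from their conditional law. Let $\Psi_j$ be the matrix with rows $\boldsymbol\psi(s_i)^\top$. Then $\Psi_j^\top\Psi_j$ is diagonal and $\|\Psi_j\|^2\le r_j$. The worker generates its responses as

$$
\mathbf z_j=(w_0(s_i))_i+\sqrt{v/\rho_j}\,\Psi_jX_j+\mathbf e'+\frac{\tau}{\sqrt2}\,\mathbf e,
$$

where $\mathbf e\sim\mathcal N(0,I)$ and, independently,

$$
\mathbf e'\sim\mathcal N\Big(0,\ \frac{\tau^2}2\big(I-\Psi_j\Psi_j^\top/r_j\big)\Big).
$$

Given $\theta$ and the locations, $\mathbf z_j$ is Gaussian with the correct mean and covariance $\tau^2I$. So $\Pi$ is the transcript of a protocol on the $X_j$.

**Step 3: The information allowed by privacy.** Fix the value of $\theta$. Given the locations and $\mathbf e'$, the score of $\mathbf z_j$ with respect to $X_j$ is

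$$
(2r_j)^{-1/2}\sum_i\phi_i,\qquad\phi_i=\boldsymbol\psi(s_i)e_i .
$$

The score of $\Pi$ is its conditional expectation. By (F1),

$$
\mathsf I(X_j;\Pi)\le\frac1{2r_j}\,\mathbb E\Big|\sum_i\mathbb E[\phi_i\mid X_j,\Pi]\Big|^2. \tag{A14}
$$

By Jensen's inequality, the expectation is at most $n_j$. We show that it is also $O(n_j^2\varepsilon_j^2/k)$.

Let $\mathcal G_i$ be generated by $X_j$ and all records other than record $i$. Given $X_j$ and the locations, the law of the other responses does not involve $s_i$ or $e_i$. Hence, given $\mathcal G_i$, the variable $e_i$ is standard normal and independent of $s_i$. Also $s_i$ is uniform outside the cells that already contain $r_j$ locations of worker $j$. Those cells have total volume at most $n_j/(kr_j)\le1/2$. Consequently

$$
\mathbb E[\phi_i\mid\mathcal G_i]=0,\qquad\operatorname{Cov}(\phi_i\mid\mathcal G_i)\preceq(2/k)I_K .
$$

Let $p$ be the joint density of $(\mathcal G_i,(s_i,e_i),\Pi)$. Let $p_0$ be the density obtained by making the last two components conditionally independent given $\mathcal G_i$. Both are taken relative to a common dominating measure.

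Given $\mathcal G_i$, all possible datasets differ only in record $i$. Privacy, which is preserved under mixtures, gives

$$
\int(p-e^{\varepsilon_j}p_0)_+\le\delta_j,\qquad\int(p_0-e^{\varepsilon_j}p)_+\le\delta_j .
$$

Pointwise,

$$
|p-p_0|\le(e^{\varepsilon_j}-1)p_0+(p-e^{\varepsilon_j}p_0)_++(p_0-e^{\varepsilon_j}p)_+ .
$$

Put $\bar\phi_i=\mathbb E[\phi_i\mid\mathcal G_i,\Pi]$. Under $p$, the product $\bar\phi_i\cdot\phi_i$ has mean $\mathbb E|\bar\phi_i|^2$. Under $p_0$, it has mean zero and second moment at most $(2/k)\mathbb E|\bar\phi_i|^2$. Under either law, its third absolute moment is at most $\mathbb Ee_i^6=15$. Hölder's inequality therefore gives

$$
\mathbb E|\bar\phi_i|^2=\int(\bar\phi_i\cdot\phi_i)(p-p_0)\lesssim\varepsilon_j\big(\mathbb E|\bar\phi_i|^2/k\big)^{1/2}+\delta_j^{2/3}.
$$

Since $\delta_j^{2/3}\le\varepsilon_j^2N^{-2/3}\le\varepsilon_j^2/k$, we conclude that $\mathbb E|\bar\phi_i|^2\lesssim\varepsilon_j^2/k$.

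Jensen's and Minkowski's inequalities now give the claimed bound in (A14). It is uniform in $\theta$ and $w_0$. Proposition 2 thus applies with $b_j=Cp_j(k)/r_j$, and $\ell_0\lesssim\ell$ by Assumption 2.

**Step 4: Evaluation of $\Theta$.** Since $v\asymp k^{1-\alpha}$, we have $\sum_j\rho_jb_j\lesssim k\Lambda_{\rm lr}(k)$.

If $n_j\ge k\ell$, then $\rho_j\asymp\beta_j(k)$ and $b_j\lesssim n_j\varepsilon_j^2$. For these workers,

$$
(\rho_j\wedge\rho_j^2)(1\wedge b_j)\lesssim q_j(k).
$$

If $n_j<k\ell$, then $\rho_j\lesssim\ell k^{1-\alpha}\le\ell/k$, because $\alpha\ge2$. The sum of $\rho_j^2b_j$ over these workers is therefore $O(\ell\Lambda_{\rm lr}(k))$.

Altogether, $K\Theta\lesssim\ell k^2\{\Lambda_{\rm lr}(k)+\Lambda_{\rm ind}(k)\}$. Proposition 2 and (A13) complete the proof. ∎

### A.4 Proofs of Theorem 4 and Corollary 5

**Upper bound.** Take $K=\lfloor m_*^{1/d}\rfloor^d\ge2^{-d}m_*$. If $K\ge2$, apply Proposition 1. Otherwise a constant estimator suffices.

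**Lower bound.** Since $\psi$ is radial,

$$
\int_0^\infty t^{2\mu}\hat\psi(t\omega)^2\,\frac{dt}t=c_\psi|\omega|^{-2\mu}
$$

for a constant $c_\psi>0$. For $h\le1$, define

$$
c_h=c_\psi^{-1}\int_0^h\int_{[0,1)^d}G_{t,u}\,du\,\frac{dt}t .
$$

This kernel is stationary, with spectral density $f_h(\omega)=c_\psi^{-1}\int_0^ht^{2\mu}\hat\psi(t\omega)^2\,dt/t$.

Choose $h_0^{-d}=m_*$ and $h_1^{-d}=N^{2/3}$. Then $h_1\le h_0$, since $m_*\le N^{1/2}$. By Minkowski's inequality,

$$
\|c\|_\Pi\lesssim\|c-\kappa c_{h_0}\|_\Pi+\int_{h_1}^{h_0}\sup_u\|G_{h,u}\|_\Pi\,\frac{dh}h+\|c_{h_1}\|_\Pi .
$$

*First term.* We have $f_{h_0}\lesssim1\wedge|\omega|^{-2\mu}\lesssim f$. For $h_0|\omega|\ge1$, both $|\omega|^{2\mu}f_{h_0}$ and $|\omega|^{2\mu}f/\kappa$ equal $1+O((h_0|\omega|)^{-2})$. Hence

$$
|f-\kappa f_{h_0}|/f\lesssim1\wedge(h_0|\omega|)^{-2}.
$$

Since $d\le3$, Lemma 8(ii) gives $\|c-\kappa c_{h_0}\|_\Pi^2\lesssim h_0^{-d}=m_*$.

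*Second term.* As $\alpha\ge2$, the function $k^2\{\Lambda_{\rm lr}(k)+\Lambda_{\rm ind}(k)\}$ is nonincreasing. It is therefore at most $2m_*^2$ for $k\ge m_*$. By Lemma 3, the integral is $O(\ell^{7/4}\sqrt{m_*})$.

*Third term.* The kernel $c_{h_1}(x,y)$ is $O(h_1^{2\nu})$ and vanishes for $|x-y|>h_1$. By Lemma 8(i) and $4\nu\ge2d$,

$$
\|c_{h_1}\|_\Pi^2\lesssim N^2h_1^{4\nu+d}+Nh_1^{4\nu}\lesssim1 .
$$

The Fisher information of any private transcript about $\kappa$ is thus $O(\ell^{7/2}m_*)$, uniformly on $\mathcal P$. Fix $a$ and $\tau$. The transcript model is the image of a smooth conditionally Gaussian model under a fixed kernel, so it is differentiable in quadratic mean. Applying (F4) with a fixed squared-cosine prior on the range of $\kappa$ proves the lower bound. ∎

**Proof of Corollary 5.** Let $\ell'=2\lceil\log_2N\rceil$. For every $K=2^{id}\in[2,N]$, worker $j$ computes the low-rank summary and, if $n_j\ge K$, the independent summary. It uses budget $\varepsilon_j/\ell'$ for each and sends them together. By composition, this message is private.

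Dividing the budgets by $\ell'$ reduces each function in (2) by a factor of at most $\ell'^2$. Dividing $k$ by $\ell'$ increases each by a factor of at least $\ell'^\alpha\ge\ell'^2$. The reduced budgets therefore give a resolution of at least $m_*(\mathcal A)/\ell'$.

Apply Proposition 1 to $\mathcal A$ with the largest available $K\le m_*(\mathcal A)/\ell'$. If there is none, then $m_*(\mathcal A)\lesssim\ell$ and a constant estimator suffices. ∎

### A.5 Technical Lemmas

We use the following known results.

**(F1)** If a law $P$ has a smooth positive density $g$ relative to $\mathcal N(x,\sigma^2I)$, then

$$
\mathrm{KL}(P\,\|\,\mathcal N(x,\sigma^2I))\le\tfrac{\sigma^2}2\,\mathbb E_P|\nabla\log g|^2
$$

(Gross, 1975). If $P$ has mean $x+u$ and covariance $C$, then, since Gaussian laws maximize entropy,

$$
\mathrm{KL}(P\,\|\,\mathcal N(x,I))\ge\tfrac12\{|u|^2+\operatorname{tr}(C-I-\log C)\}\ge\tfrac12|u|^2 .
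$$

**(F2)** Let $P,Q$ be laws on $\mathbb R^K$ with finite second moments. Let $\hat\theta_P,\hat\theta_Q$ be the posterior means of $\theta$ given $\sqrt\eta\,\theta+Z$ under these priors, with $Z$ standard normal. Then (Verdú, 2010)

$$
\int_0^\infty\mathbb E_P|\hat\theta_P-\hat\theta_Q|^2\,d\eta=2\,\mathrm{KL}(P\,\|\,Q).
$$

**(F3)** For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,

$$
\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X).
$$

This is a consequence of Lieb's concavity theorem (Tropp, 2011).

**(F4)** In a model differentiable in quadratic mean with information $\mathcal I(\kappa)$, let $\pi$ be a smooth prior density on a compact interval that vanishes at the endpoints. The Bayes squared error is at least $\{\int\mathcal I\pi+\int\pi'^2/\pi\}^{-1}$. This is the van Trees inequality (Gill and Levit, 1995).

**Lemma 6.** *Let $(C_{j,t})_{0\le t\le T}$ be positive semidefinite $K\times K$ supermartingales with $C_{j,0}=I$. Suppose that only one of them changes at each step, and that its index is predictable. Let*

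$$
(I+C_{j,t})^{-1}-I/2=A_{j,t}+M_{j,t}
$$

*be the Doob decomposition, with predictable part $A_{j,t}$, martingale part $M_{j,t}$, and terminal values $A_j,M_j$. Then $A_j\succeq0$, and for all $\rho_j\ge0$:*

(i) $\mathbb E\operatorname{tr}e^{A_j/4}\le2K$;

(ii) $\mathbb E\|\sum_j\rho_jM_j\|_F^2\le\sum_j\rho_j^2\,\mathbb E\operatorname{tr}A_j$;

(iii) $\mathbb E\,\lambda_{\max}(\sum_j\rho_jM_j)_+^2\le C\log^2(2K)\sum_j\rho_j^2$.

*Proof.* Suppress $j$, and write $\mathbb E_{t-1}$ for conditional expectation given the past. Let $R_t=(I+C_t)^{-1}$ and $\bar R=(I+\mathbb E_{t-1}C_t)^{-1}$. Then $\bar R\succeq R_{t-1}$, $\mathbb E_{t-1}R_t^{-1}=\bar R^{-1}$ and $R_t^{-1}\succeq I$. The increments therefore satisfy

$$
\begin{aligned}
\Delta A_t&\succeq\mathbb E_{t-1}R_t-\bar R=\mathbb E_{t-1}\big[(R_t-\bar R)R_t^{-1}(R_t-\bar R)\big]\\
&\succeq\mathbb E_{t-1}(R_t-\bar R)^2\succeq\mathbb E_{t-1}(\Delta M_t)^2 .
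\end{aligned}
$$

This gives $A_j\succeq0$. It also gives (ii), by orthogonality of martingale increments.

We have $\|\Delta M_t\|\le1$, and $e^y\le1+y+y^2$ on $[-1,1]$. Hence $\log\mathbb E_{t-1}e^{x\Delta M_t}\preceq x^2\Delta A_t$ for $|x|\le1$. Applying (F3) at each step gives, for all $|x_j|\le1$,

$$
\mathbb E\operatorname{tr}\exp\sum_j(x_jM_j-x_j^2A_j)\le K. \tag{A15}
$$

Note that $A_j+M_j\preceq I/2$. For (i), take $x_j=-1/2$ and all other coefficients zero. The exponent in (A15) is then at least $A_j/4-I/4$.

For (iii), normalize so that $\sum_j\rho_j^2=1$, and let $x_j\in[0,\rho_j]$ solve $x_j+x_j^2=\rho_j$. The exponent is then at least $\sum_j\rho_jM_j-I/2$. Hence

$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum_j\rho_jM_j\Big)>y\Big\}\le2Ke^{-y},
$$

and integration gives (iii). ∎

The next lemma is a tail version of the fact that public discussion cannot increase the mutual information between two parties (Ahlswede and Csiszár, 1993; Maurer, 1993).

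**Lemma 7.** *In the setting of Section A.2, $\mathbb E\exp\{(\iota_j-K\rho_j)/3\}\le1$.*

*Proof.* Write $W=W_j$. Let $p_t(\cdot)$ be the conditional density of $\Pi_t$ given $\Pi_{0:t-1}$ and the listed variables, evaluated at $\Pi_t$. These densities are positive by Step 1 of Section A.2. Bayes' formula gives

$$
e^{\iota_j}=\frac{p(W\mid\theta)}{p(W)}\prod_{t=1}^T\frac{p_t(\theta,W)\,p_t(\varnothing)}{p_t(\theta)\,p_t(W)} .
$$

If $j_t=j$, then $p_t(\theta,W)=p_t(W)$. Otherwise $p_t(\theta,W)=p_t(\theta)$. Thus

$$
e^{\iota_j}=\frac{p(W\mid\theta)}{p(W)}\cdot\prod_{t:j_t=j}\frac{p_t(\varnothing)}{p_t(\theta)}\cdot\prod_{t:j_t\ne j}\frac{p_t(\varnothing)}{p_t(W)} .
$$

A Gaussian integral shows that the first factor has mean $(1+\rho_j)^K\le e^{K\rho_j}$. The other two are terminal values of mean-one martingales, for the filtrations $\sigma(\theta,\Pi_{0:t})$ and $\sigma(W,\Pi_{0:t})$ respectively. Hölder's inequality completes the proof. ∎

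**Lemma 8.** *For every protocol:*

(i) $\|G\|_\Pi^2\le\mathbb E\|\mathbf G\|_F^2/(2\tau^4)$;

(ii) *if $G$ is stationary with a signed spectral density satisfying $|f_G|\lesssim f$, then* $\|G\|_\Pi^2\lesssim\int(f_G/f)^2\,d\omega$.

*Proof.* By Jensen's inequality,

$$
\|G\|_\Pi^2\le\mathbb E\,\mathcal S(G)^2=\tfrac12\,\mathbb E\|\boldsymbol\Sigma^{-1/2}\mathbf G\boldsymbol\Sigma^{-1/2}\|_F^2 .
$$

Since $\boldsymbol\Sigma\succeq\tau^2I$, this gives (i).

For (ii), let $\mathsf E$ evaluate a function in $\mathcal H$ at the locations. Since $\mathsf E\mathsf E^*\preceq\boldsymbol\Sigma$, the map $\boldsymbol\Sigma^{-1/2}\mathsf E$ is a contraction. Let $\chi$ be a fixed smooth compactly supported function equal to one on $[0,1]^d$. The Frobenius norm above is then at most the norm of $\chi(x)G(x,y)$ in $\mathcal H\otimes\mathcal H$. The square of that norm is

$$
(2\pi)^{-2d}\iint\frac{|\hat\chi(\omega+\omega')|^2f_G(\omega')^2}{f(\omega)f(\omega')}\,d\omega\,d\omega' .
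$$

Now use $f(\omega')/f(\omega)\lesssim(1+|\omega+\omega'|^2)^\mu$ and integrate over $\omega$. ∎

## References

Acharya, J., Canonne, C. L., Sun, Z. and Tyagi, H. (2020). Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.

Ahlswede, R. and Csiszár, I. (1993). Common randomness in information theory and cryptography I. *IEEE Trans. Inf. Theory* 39.

Barnes, L. P., Han, Y. and Özgür, A. (2019). Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.

Butucea, C., Klockmann, K. and Krivobokova, T. (2025). Nonparametric spectral density estimation using interactive mechanisms under local differential privacy. arXiv:2504.00919.

Butucea, C., Rohde, A. and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.* 51.

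Cai, T. T., Chakraborty, A. and Vuursteen, L. (2024a). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint.

Cai, T. T., Chakraborty, A. and Vuursteen, L. (2024b). Federated nonparametric hypothesis testing with differential privacy constraints: optimal rates and adaptive tests. arXiv:2406.06749.

Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. Preprint.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* 41.

Chen, H.-S., Simpson, D. G. and Ying, Z. (2000). Infill asymptotics for a stochastic process model with measurement error. *Statist. Sinica* 10.

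Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.

*Interaction in private estimation for Gaussian time series: more pain, no gain* (2026). arXiv:2612.16890.

Issartel, Y. and Roueff, F. (2026). On the privacy cost for dependent Gaussian data: spectral density estimation under local differential privacy. arXiv:2608.24847.

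Li, C., Sun, S. and Zhu, Y. (2022). Fixed-domain posterior contraction rates for spatial Gaussian process model with nugget. arXiv:2207.10239.

Maurer, U. (1993). Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory* 39.

Shi, J., Abdulah, S., Sun, Y. and Genton, M. G. (2025). Scalable asynchronous federated modeling for spatial data. arXiv:2510.01771.

Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *J. R. Stat. Soc. B* 83.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory* 56.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99.
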